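# Two-Sided Bounds for Poisson and Normal Approximation of Vertex Degrees in Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint law of $M$ vertex degrees in a non-uniform Erdős–Rényi hypergraph on $n$ vertices. We bound its total variation distance to independent Poisson variables, with a matching lower bound when all hyperedge probabilities are at most $1/2$. For a $k$-uniform hypergraph with hyperedge probability $p$ and mean degree at least $1$, this distance has order $\min\{1,\sqrt M\,p+(M-1)k/n\}$. We also bound the convex set distance to a normal law by $C\sqrt M/s$, where $2s^2>0$ is the variance of the difference of two degrees and $C$ is absolute. The order $\min\{1,\sqrt M/s\}$ is exact when the probabilities are at most $1/4$ and the hyperedge sizes are at most $n/3$.

**Keywords:** vertex degrees; random hypergraphs; Poisson approximation; convex set distance; lower bounds

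## 1. Introduction

Hypergraphs record interactions that involve several entities at once, and vertex degrees are among their simplest summaries. To compare observed degrees with a null model, one needs their joint distribution. Even when hyperedges appear independently, the degrees are dependent, because one hyperedge contributes to several of them.

Zhu, Xu and Reinert [16] used Stein's method to approximate $M$ degrees of an Erdős–Rényi hypergraph by independent Poisson variables and by a correlated normal vector. We improve both of their bounds and prove matching lower bounds. The Poisson lower bound assumes hyperedge probabilities at most $1/2$. The normal lower bound assumes probabilities at most $1/4$ and hyperedge sizes at most $n/3$. In the sparse model simulated in [16], for instance, their Poisson bound has order $M^2/n$, whereas the true error has order $M/n$.

Other work bears on both approximations. Roos [12] obtained multivariate Poisson bounds with a "magic factor" for summands that affect one coordinate at a time, which excludes shared hyperedges. Conditioned binomial models for the whole degree sequence are known for graphs [9, 7] and, over a wide range of densities, for $k$-uniform hypergraphs with $k<n^{1/9-\varepsilon}$ [5]. Those results are asymptotic. Ours are finite-sample rates, and they allow mixtures of hyperedge sizes.

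For convex sets, Ling [8] and Zhilova [15] recently removed the dimension factor from the multivariate Berry–Esseen bound in [11]. Zhilova's fourth-moment bound already implies our normal upper bound when the eigenvalues of the covariance matrix are comparable, as they are for bounded hyperedge sizes and large $n$. For $k$-uniform hypergraphs with $k\le n/2$ it is larger than ours by a factor of order $\sqrt{1+Mk/n}$, which can be as large as $\sqrt M$.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier bounds, and Section 4 discusses their limitations. The appendix contains the proofs.

## 2. Preliminaries

We write $d_{TV}$ for the total variation distance and $d_{\mathcal C}$ for the largest difference of probabilities over convex Borel sets. Relative entropy is denoted by $\mathrm{KL}$, and $\mathcal L(X)$ is the law of $X$. Inside these distances a random variable stands for its law. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

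**Definition 1.** Let $2\le K\le n$. In the model $\mathbb G_{n,(p_2,\dots,p_K)}$, each set $e\subseteq[n]$ with $2\le |e|\le K$ is a hyperedge with probability $p_e=p_{|e|}$, independently of the other sets. We write $X_e$ for its indicator and $q_e=1-p_e$. The model is *$k$-uniform* if $p_k$ is the only non-zero probability.

Fix $1\le M\le n$, and let $\mathcal M=[M]$ and $j_e=|e\cap\mathcal M|$. The vector of degrees is
$$\mathbf Y=(Y_1,\dots,Y_M)=\sum_e X_e\mathbf 1_{e\cap\mathcal M}.$$
Put
$$\lambda=\sum_k\binom{n-1}{k-1}p_k,\qquad \lambda_2=\sum_k\binom{n-1}{k-1}p_k^2,\qquad \lambda'=\sum_k\binom{n-2}{k-2}p_k,$$
and assume $\lambda>0$. Double counting gives
$$\sum_e p_ej_e=M\lambda,\qquad \sum_e p_e^2j_e=M\lambda_2,\qquad \sum_e p_ej_e(j_e-1)=M(M-1)\lambda'. \tag{1}$$
Finally, let $\Pi_a=\mathrm{Po}(a)^{\otimes M}$.

## 3. Two-Sided Comparison Results for Joint Vertex Degrees

The Poisson error has two sources. Each degree is a sum of Bernoulli rather than Poisson variables, and hyperedges with $j_e\ge2$ are shared between degrees. To measure these effects, let $\mu=\max\{1,M\lambda\}$ and $g(t)=\min\{t,t^2\}$, and define
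$$\Theta=\lambda_2\min\Big\{M,\frac{\sqrt M}{\lambda}\Big\},\qquad \Delta(x)=\sum_{e:\,j_e\ge2}p_e\,g\Big(\frac{j_e}{\sqrt x}\Big),\qquad \Delta=\Delta(\mu).$$
The sum is explicit, since $\binom Mj\binom{n-M}{k-j}$ sets $e$ of size $k$ have $j_e=j$.

**Theorem 1.** *In $\mathbb G_{n,(p_2,\dots,p_K)}$, for every $1\le M\le n$,*
$$d_{TV}(\mathbf Y,\Pi_\lambda)\le 4(\Theta+\Delta).$$
*If $p_k\le1/2$ for all $k$, then also*
$$d_{TV}(\mathbf Y,\Pi_\lambda)\ge c\min\{1,\Theta+\Delta\}.$$

For $j\ge2$ we have $j/\mu\le g(j/\sqrt\mu)\le j(j-1)\min\{1,2/\mu\}$. Hence, by (1),
$$\frac1\mu\sum_{e:\,j_e\ge2}p_ej_e\ \le\ \Delta\ \le\ M(M-1)\lambda'\min\Big\{1,\frac2\mu\Big\}. \tag{2}$$
The bound $B_P$ of [16, Theorem 1] is at least $M\lambda_2+M(M-1)\lambda'$. Thus $\Theta+\Delta\le B_P$, and the two terms gain the factors $\min\{1,1/(\sqrt M\lambda)\}$ and $\min\{1,2/(M\lambda)\}$, respectively.

**Example 1.**

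1. In the $k$-uniform model with probability $p$ and $\lambda\ge1$,
$$d_{TV}(\mathbf Y,\Pi_\lambda)\asymp\min\Big\{1,\ \sqrt M\,p+\frac{(M-1)k}{n}\Big\}.$$
Indeed $\Theta=\sqrt M\,p$. With $x=(M-1)(k-1)/(n-1)$, at most a fraction $e^{-x}$ of the $k$-sets through vertex $1$ avoid the rest of $\mathcal M$. So (2) gives $1-e^{-x}\le\Delta\le2x$. For $p>1/2$, the lower bound follows from (5) below.

2. Take $K=3$ and $p_k=\frac12\binom{n-1}{k-1}^{-1}$, as in the simulations of [16]. Then $\Theta\asymp\sqrt M/n$ and $\Delta\asymp(M-1)/n$, so the distance has order $M/n$. It tends to zero if and only if $M=o(n)$, whereas $B_P\to0$ requires $M=o(\sqrt n)$.

### 3.1. Multivariate Normal Approximation

As computed in [16, Lemma 1], the covariance matrix of $\mathbf Y$ is $\Sigma=s^2I+\sigma_{\rm off}\mathbf 1\mathbf 1^{\top}$, where
$$s^2=\sum_k\binom{n-2}{k-1}p_k(1-p_k),\qquad \sigma_{\rm off}=\sum_k\binom{n-2}{k-2}p_k(1-p_k).$$
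Its largest eigenvalue is $\sigma^2=s^2+M\sigma_{\rm off}$. For $M\ge2$ its smallest eigenvalue is $s^2$.

**Theorem 2.** *In $\mathbb G_{n,(p_2,\dots,p_K)}$ with $s>0$, for every $1\le M\le n$,*
$$d_{\mathcal C}\big(\mathbf Y,N(\lambda\mathbf 1,\Sigma)\big)\le C\frac{\sqrt M}{s}.$$
*If $K\le n/3$ and $p_k\le1/4$ for all $k$, then $\lambda/2\le s^2\le\lambda$ and*
$$d_{\mathcal C}\big(\mathbf Y,N(\lambda\mathbf 1,\Sigma)\big)\asymp\min\big\{1,\sqrt{M/\lambda}\big\}.$$

By affine invariance, this is the distance treated in [16, Theorem 2]. For $M\ge2$, the bound given there is at least $\min\{1,M^{13/16}s^{-1/4}\}$.

**Remark 1.** Let $b_e=|\Sigma^{-1/2}\mathbf 1_{e\cap\mathcal M}|^2$. Zhilova's bound [15, Theorem 1.1] has order $(\sum_ep_eq_eb_e^2)^{1/2}$. Since $b_e\le j_e/s^2$, this is at most $(\sigma/s)\sqrt M/s$. In the $k$-uniform model with $k\le n/2$ we have
$$\sum_e p_eq_eb_e=M,\qquad \sum_{e:\,j_e\ge1}p_eq_e\le2s^2\min\{M,n/k\}.$$
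With Cauchy–Schwarz, it follows that her bound has order exactly $\sqrt{M(1+Mk/n)}/s$.

**Example 2.** Consider the $k$-uniform model with $k=\lfloor n/3\rfloor$, $p\le1/4$ and $M=n$. By Theorem 2, the whole degree sequence is asymptotically normal in $d_{\mathcal C}$ if and only if $\lambda/n\to\infty$. The bound in Remark 1 tends to zero only if $\lambda/n^2\to\infty$.

## 4. Discussion and Future Work

The upper bounds can be substituted directly into the two applications in [16], namely the sampled degree distribution and the maximum-degree test. The constant in the Poisson upper bound is explicit. We have not evaluated the other constants.

We have not determined the order of the errors in general when the hypotheses of the lower bounds fail. In particular, the normal lower bound relies on skewness, which vanishes when all $p_k=1/2$. Both proofs also use the symmetry between vertices, so inhomogeneous models would need further ideas.

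## Appendix A. Technical Proofs

### A.1. Proof of Theorem 1

We expand around a Poisson law, as in Kerstan's method (see [12]), and use the Charlier–Parseval norm of Zacharovas and Hwang [14].

Identify a finite signed measure $\nu$ on $\mathbb N_0^M$ with its generating function $\sum_y\nu(y)\prod_v(1+z_v)^{y_v}$. Convolution becomes multiplication, and $\Pi_a=\exp(a\sum_vz_v)$. For a real power series $F=\sum_\alpha F_\alpha z^\alpha$ and $a>0$, set
$$\|F\|_a^2=\sum_\alpha F_\alpha^2\,\alpha!\,a^{-|\alpha|}.$$
The densities of the measures $z^\alpha\Pi_a$ with respect to $\Pi_a$ are products of Charlier polynomials. They are orthogonal in $L^2(\Pi_a)$, with squared norms $\alpha!\,a^{-|\alpha|}$. Hence, by Cauchy–Schwarz,
$$\|F\,\Pi_a\|_{\ell^1}\le\|F\|_a. \tag{3}$$
In one variable, $\|F\|_a^2=\mathbb E|F(\zeta)|^2$, where $\zeta$ is a rotation-invariant complex Gaussian variable with $\mathbb E|\zeta|^2=1/a$.

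The first lemma is a product version of one-dimensional estimates of the kind found in [14].

**Lemma 1.** *Let $Q$ be the law of a sum of independent $\mathrm{Bernoulli}(b_i)$ variables and, possibly, an independent Poisson variable. Let $a>0$ be its mean, and let $a_2=\sum_ib_i^2$. For $0<\eta\le1$, let $Q_\eta$ be the law with generating function $Q((1-\eta)z)e^{\eta az}$, obtained by thinning $Q$ and adding an independent $\mathrm{Po}(\eta a)$ variable.*

1. *We have $d_{TV}(Q^{\otimes M},\Pi_a)\le\min\{Ma_2,\,2\sqrt M a_2/a\}$.*
2. *If $\sqrt Ma_2/a\le1/8$, then $d_{TV}(Q^{\otimes M},Q_\eta^{\otimes M})\le8\eta\sqrt Ma_2/a$.*

*Proof.* We may assume $a_2>0$. The bound $Ma_2$ follows from $d_{TV}(\mathrm{Bernoulli}(b),\mathrm{Po}(b))\le b^2$.

Write $Q=Fe^{az}$, where $F=\prod_i(1+b_iz)e^{-b_iz}$ has constant term $1$ and no linear term. Since $|(1+w)e^{-w}|^2\le e^{|w|^2}$ for complex $w$, the Gaussian formula gives $\|F\|_{2a_2}^2\le2$. Therefore
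$$\|F\|_x^2\le1+(2a_2/x)^2\qquad\text{for }x\ge2a_2.$$
Put $H=\prod_vF(z_v)$. If $y=2\sqrt Ma_2/x\le1$, then
$$\|H-1\|_x^2=\|F\|_x^{2M}-1\le e^{y^2}-1\le4y^2.$$
Taking $x=a$ and applying (3) proves part 1, the case $y>1$ being trivial.

For part 2, note that $Q_\eta^{\otimes M}=H((1-\eta)z)\Pi_a$. As $1-(1-\eta)^r\le\eta2^r$,
$$\|H(z)-H((1-\eta)z)\|_a\le\eta\|H-1\|_{a/4}.$$
Now take $x=a/4$. ∎

The next lemma removes the dependence. Let $R$ be the law of $\sum_{e:j_e\ge2}X_e\mathbf 1_{e\cap\mathcal M}$, and let $R^\perp$ be the product of its marginals.

**Lemma 2.** *For every $a>0$, we have $d_{TV}(\Pi_aR,\Pi_aR^\perp)\le2\Delta(Ma)$.*

*Proof.* Only sets $e$ with $j_e\ge2$ occur in this proof. We have $R=\prod_eJ_e$ and $R^\perp=\prod_eI_e$, where
$$J_e=q_e+p_e\prod_{v\in e\cap\mathcal M}(1+z_v),\qquad I_e=\prod_{v\in e\cap\mathcal M}(1+p_ez_v).$$
Put $u_e=j_e/\sqrt{Ma}$. Call $e$ small if $u_e\le1$, and large otherwise.

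*Large hyperedges.* Let $x=\sum_{\rm large}p_eu_e$. We may assume $x\le1$. Deleting the large factors from $\Pi_aR$ costs at most $\sum_{\rm large}p_e\le x$ in total variation.

By symmetry between vertices, the coefficients of $\prod_{\rm large}I_e$ lie between $0$ and those of $\exp(b\sum_vz_v)$, where $b=M^{-1}\sum_{\rm large}p_ej_e$. Thus
$$\Big\|\prod_{\rm large}I_e-1\Big\|_a^2\le e^{Mb^2/a}-1=e^{x^2}-1\le4x^2.$$
By (3), deleting the large factors from $\Pi_aR^\perp$ also costs at most $x$.

*Small hyperedges.* For $0\le t\le1$, let
$$P_t=\Pi_a\prod_{\rm small}\big(tJ_e+(1-t)I_e\big).$$
With $z^B=\prod_{v\in B}z_v$, we have
$$f_e:=J_e-I_e=\sum_{B\subseteq e\cap\mathcal M,\ |B|\ge2}(p_e-p_e^{|B|})z^B.$$
This polynomial has non-negative coefficients. It vanishes if $p_e=1$, and we omit such $e$ from all sums involving $f_e$.

Fix $t>0$. Let $\xi_e$, for small $e$, be independent vectors with laws $tJ_e+(1-t)I_e$, and let $\xi$ be their sum. For $p_e<1$ put $w_e=\mathbb 1(\xi_e=0)/\mathbb P(\xi_e=0)$. Then $\mathbb Ew_e^2\le1/(tq_e)$. Also, with $\delta_\xi$ the point mass at $\xi$, the measure $\mathbb E[w_e\delta_\xi]$ is the law of $\xi-\xi_e$. The product rule therefore gives
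$$\frac{dP_t}{dt}=\mathbb E\Big[\delta_\xi\Big(\sum_ew_ef_e\Big)\Pi_a\Big].$$
Translation preserves the $\ell^1$ norm. Moreover $\langle f_e,f_{e'}\rangle_a\ge0$ and $\mathbb Ew_ew_{e'}\le t^{-1}(q_eq_{e'})^{-1/2}$. By (3),
$$\Big\|\frac{dP_t}{dt}\Big\|_{\ell^1}\le\Big(\mathbb E\Big\|\sum_ew_ef_e\Big\|_a^2\Big)^{1/2}\le t^{-1/2}\Big\|\sum_eq_e^{-1/2}f_e\Big\|_a. \tag{4}$$

Fix $2\le j\le M$ with $u=j/\sqrt{Ma}\le1$, and let $\nu_j=\sum_{e:j_e=j}p_e$. For $B\subseteq\mathcal M$ of size $r$, symmetry gives
$$\sum_{e\supseteq B:\,j_e=j}p_e=\nu_j\binom jr\Big/\binom Mr.$$
Also $q_e^{-1/2}(p_e-p_e^r)\le p_e\sqrt{r-1}$, because $(1-p_e^{r-1})^2\le(r-1)q_e$. Consequently
$$\Big\|\sum_{e:\,j_e=j}q_e^{-1/2}f_e\Big\|_a^2\le\nu_j^2\sum_{r=2}^j(r-1)\frac{\binom jr^2}{\binom Mra^r}\le\nu_j^2\sum_{r\ge2}\frac{r-1}{r!}u^{2r}\le\nu_j^2u^4.$$
Apply the triangle inequality over $j$ in (4), and integrate over $t$. This gives $d_{TV}(P_0,P_1)\le\sum_{\rm small}p_eu_e^2$. Adding $2x$ proves the lemma. ∎

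From now on, $Q$ is the law of the number of hyperedges with $e\cap\mathcal M=\{1\}$, and $a,a_2$ are its parameters as in Lemma 1. Then $\mathcal L(\mathbf Y)=Q^{\otimes M}R$, and by (2),
$$M(\lambda-a)=\sum_{e:\,j_e\ge2}p_ej_e\le\mu\Delta.$$
Write $d=d_{TV}(\mathbf Y,\Pi_\lambda)$.

**Proof of the upper bound.** If $M\lambda\le1$, then $\Theta=M\lambda_2$ and $\mu=1$. Passing through $Q^{\otimes M}$ and $\Pi_a$ gives
$$d\le\sum_{e:\,j_e\ge2}p_e+Ma_2+M(\lambda-a)\le\Theta+2\Delta.$$

If $M\lambda>1$, we may assume $\Delta\le1/2$, so that $a\ge\lambda/2$. Compare successively
$$Q^{\otimes M}R,\qquad\Pi_aR,\qquad\Pi_aR^\perp,\qquad\Pi_\lambda.$$
By Lemma 1, the first step costs at most $4\Theta a_2/\lambda_2$, and the third at most $2\Theta(\lambda_2-a_2)/\lambda_2$. By Lemma 2, the second costs at most $2\Delta(\mu/2)\le4\Delta$. ∎

**Proof of the lower bound.** We use two known inequalities. The lower bound of Barbour and Hall [2], applied to $Y_1$, states that
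$$d\ge d_{TV}(Y_1,\mathrm{Po}(\lambda))\ge\tfrac1{32}\lambda_2\min\{1,1/\lambda\}. \tag{5}$$
By Kontorovich [6, Theorem 1], any two laws $P,P'$ satisfy
$$d_{TV}(P^{\otimes M},P'^{\otimes M})\ge c\min\{1,\sqrt M\,d_{TV}(P,P')\}. \tag{6}$$
Inequality (5) settles $M=1$. We may thus assume that $M\ge2$ and that $d$ is smaller than a suitable absolute constant.

*Step 1: $\Delta\le C(d+M\lambda_2/\mu)$.* Let $t=1/(10\sqrt\mu)$. On $[0,t]$, the ratio of the characteristic function of $\sum_vY_v$ to that of $\mathrm{Po}(M\lambda)$ is within $3d$ of $1$. Each factor $q_e+p_e\exp(iuj_e)$ is therefore non-zero there, and its real part is non-negative since $p_e\le 1/2$. Hence, with principal logarithms,
$$L(u)=\sum_e\Big[\log\big(q_e+p_e\exp(iuj_e)\big)-p_ej_e\big(\exp(iu)-1\big)\Big]$$
is a continuous logarithm of the ratio, with $L(0)=0$. It follows that $|L(t)|\le6d$. Put $x_e=tj_e$ and
$$A_1=\sum_{j_e\ge2,\ x_e\le4}p_ex_e^2,\qquad A_2=\sum_{x_e>4}p_ex_e.$$

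For the real part, use $|q+p\exp(ix)|^2=1-2pq(1-\cos x)$, where $q=1-p$. This gives
$$-\operatorname{Re}L(t)\ge\sum_ep_eq_e\big[1-\cos x_e-j_e(1-\cos t)\big]-\tfrac12M\lambda_2t^2.$$
The bracket vanishes for $j_e\le1$. For $j_e\ge2$, use $j_e(1-\cos t)\le x_e^2/(2j_e)$ and consider three cases.

- If $x_e\le1$, the bracket is at least $(\frac{11}{24}-\frac14)x_e^2\ge x_e^2/20$.
- If $1<x_e\le4$, then $j_e>10$ and $1-\cos x_e\ge x_e^2/10$, so it is at least $x_e^2/20$.
- If $x_e>4$, it is at least $-x_et/2\ge-x_e/20$.

Since $q_e\ge1/2$, we obtain
$$-\operatorname{Re}L(t)\ge\frac{A_1}{40}-\frac{A_2}{20}-\frac12M\lambda_2t^2. \tag{7}$$

For the imaginary part, let $\alpha(x)=\arg(q+p\exp(ix))$ with $p\le1/2$. Wherever it is defined, $\alpha(x)\le\arcsin(p/q)\le\pi p$. On $[0,\pi)$,
$$\alpha'(x)=\frac{p-pq(1-\cos x)}{1-2pq(1-\cos x)}\le p.$$
Thus $\alpha(x)\le p\min\{x,\pi\}$ for $x\ge0$. The contribution of $e$ to $-\operatorname{Im}L(t)$ is $p_ej_e\sin t-\alpha(x_e)$, with $p=p_e$.

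- If $j_e=1$, it is at least $-p_e^2t^2$, because $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$.
- If $j_e\ge2$ and $x_e\le4$, it is at least $-p_ej_et^3/6\ge-p_ex_e^2/120$.
- If $x_e>4$, it is at least $p_ex_e(1-t^2/6-\pi/4)\ge p_ex_e/5$.

Therefore
$$-\operatorname{Im}L(t)\ge\frac{A_2}5-\frac{A_1}{120}-M\lambda_2t^2. \tag{8}$$
Adding (7) and (8), and using $\Delta\le100(A_1+A_2)$, completes the step.

*Step 2: $\Delta\le Cd$.* We have $\lambda_2\le\lambda\sum_kp_k$. Also $\sum_kp_k\le\lambda-a$, since for each $k$ some $k$-set contains $\{1,2\}$. Hence $M\lambda_2/\mu\le\lambda\Delta$. If $\lambda$ is below a small absolute constant, this term can be absorbed into the left side in Step 1. Otherwise $M\lambda_2/\mu\le\lambda_2/\lambda\le Cd$ by (5).

*Step 3: if $\lambda\le1$, then $\Theta\le3\Delta$.* Here $\mu\le M$ and $\Theta\le\sqrt M\sum_kp_k$. For $2\le k<n$, at least $n-1$ sets of size $k$ contain vertex $1$, and at least a fraction $(M-1)/(n-1)$ of them meet $\mathcal M$ again. Thus
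$$(M-1)\sum_{k<n}p_k\le\lambda-a\le\Delta.$$
If $K=n$, we also have $\sqrt Mp_n\le p_n\,g(M/\sqrt\mu)\le\Delta$. Since $\sqrt M\le2(M-1)$, the claim follows.

*Step 4: if $\lambda>1$, then $\min\{1,\Theta\}\le Cd$.* Now $\Theta=\sqrt M\theta$, where $\theta=\lambda_2/\lambda\le32d$. Step 2 gives $\Delta\le1/2$, so $a\ge\lambda/2$.

Suppose first that $\Theta\le1/16$. Compare successively
$$\mathcal L(\mathbf Y)=Q^{\otimes M}R,\qquad Q_\eta^{\otimes M}R,\qquad Q_\eta^{\otimes M}R^\perp,\qquad Q^{\otimes M}R^\perp=\mathcal L(Y_1)^{\otimes M}.$$
The law $Q_\eta^{\otimes M}$ has $\Pi_{\eta a}$ as a convolution factor. By Lemmas 1 and 2, the total cost is at most $32\eta\Theta+4\Delta/\eta$. By (5) and (6), there is an absolute $c_1\in(0,1)$ with
$$c_1\Theta\le d_{TV}\big(\mathcal L(Y_1)^{\otimes M},\Pi_\lambda\big)\le d+32\eta\Theta+4\Delta/\eta.$$
Taking $\eta=c_1/64$ and using Step 2 gives $\Theta\le Cd$.

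If $\Theta>1/16$, keep only the first $M'=\lfloor(16\theta)^{-2}\rfloor$ coordinates. This does not increase the distance. As $d$ is small, $2\le M'<M$ and $1/32\le\sqrt{M'}\theta\le1/16$. The previous case then gives $1/32\le Cd$.

Steps 2–4 prove the lower bound. ∎

### A.2. Proof of Theorem 2

Adding uniform noise and conditioning successively are devices used by Carter [3] for multinomial laws; see also Ouimet [4] for the use of such noise with hypergeometric laws. Here we find a filtration under which orthogonal contrasts of the degrees become centred Bernoulli sums, whatever the hyperedge sizes.

By a *Bernoulli sum* we mean a finite sum of independent Bernoulli variables. We use the following known facts.

- **(F1)** Every hypergeometric law is the law of a Bernoulli sum (Vatutin and Mikhailov; see [10]).
- **(F2)** A Bernoulli sum $\Xi$ with mean $m$ and variance $\beta^2>0$ satisfies $\sup_{k\in\mathbb Z}|\beta\,\mathbb P(\Xi=k)-\phi((k-m)/\beta)|\le C/\beta$ (Platonov; see [10]).
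- **(F3)** If $Z$ is standard normal in $\mathbb R^m$ and $A$ is closed and convex, then $\mathbb P(0<\operatorname{dist}(Z,A)\le r)\le4m^{1/4}r$ (Ball [1]; see [11]).
- **(F4)** Any random vector $X$ can be coupled with a standard normal vector $Z$ so that $\mathbb E|X-Z|^2\le2\,\mathrm{KL}(X\|Z)$ (Talagrand [13]).

**Lemma 3.** *Let $\Xi$ be a Bernoulli sum with mean $m$ and variance $V$, and let $U$ be independent of it and uniform on $(-\frac12,\frac12)$. Then*
$$\mathrm{KL}\big(\Xi-m+U\,\big\|\,N(0,V+\tfrac1{12})\big)\le\frac C{1+V}.$$

*Proof.* The density of $\Xi+U$ is at most $1$, so the left side is at most $\frac12\log(2\pi e(V+\frac1{12}))$. We may therefore assume that $\beta=\sqrt V$ is large. Matching the variance minimises relative entropy among centred normal targets, so it suffices to use the target $N(0,V)$.

Let $\Lambda(t)=\log\mathbb Ee^{t(\Xi-m)}$. Under the exponentially tilted law $\mathbb P_t$, the variable $\Xi$ is again a Bernoulli sum, so $|\Lambda'''|\le\Lambda''$. Hence $\Lambda''(t)=V(1+O(|t|))$ for $|t|\le1$.

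For an integer $k=m+\beta x$ with $|x|\le2\beta^{1/3}$, take $t=x/\beta$. Then
$$\Lambda(t)=\tfrac12x^2+O(|x|^3/\beta),\qquad\Lambda'(t)=k-m+O(x^2).$$
Applying (F2) under $\mathbb P_t$ gives
$$\mathbb P(\Xi=k)=e^{\Lambda(t)-x^2}\,\mathbb P_t(\Xi=k)=\frac{\phi(x)}\beta\Big(1+O\Big(\frac{1+|x|^3}\beta\Big)\Big).$$
Thus the density $f$ of $(\Xi-m+U)/\beta$ satisfies
$$|f(y)/\phi(y)-1|\le C(1+|y|^3)/\beta\qquad\text{for }|y|\le\beta^{1/3}.$$
Also $f\le C$ everywhere by (F2), and $\int y^8f\le C$ by Rosenthal's inequality.

Write the relative entropy as $\int(f\log(f/\phi)-f+\phi)$. For $|y|\le\beta^{1/3}$, the integrand is at most $(f-\phi)^2/\phi$. Elsewhere it is at most $Cy^2f+\phi\le C\beta^{-2}y^8(f+\phi)$. Both regions contribute $O(\beta^{-2})$. ∎

Let $M\ge2$. For $1\le v<M$, put $\mathcal I_v=\{v,\dots,M\}$ and $r_v=|\mathcal I_v|$. Define the total and the Helmert contrasts by
$$S=\sum_{u=1}^MY_u,\qquad D_v=Y_v-\frac1{r_v}\sum_{u\in\mathcal I_v}Y_u.$$
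The map $\mathbf Y\mapsto(S,D)$ is linear and invertible. The new coordinates are uncorrelated, and
$$\operatorname{Var}S=M\sigma^2,\qquad\mathbb ED_v=0,\qquad s_v^2:=\operatorname{Var}D_v=s^2(1-1/r_v)\in[s^2/2,s^2].$$
Let $G_v\sim N(0,s_v^2)$, and let $U_v$ be uniform on $(-\frac12,\frac12)$. Take all these variables independent of each other and of the hypergraph.

**Lemma 4.** *If $s\ge1$ and $1\le m<M$, then*
$$\mathbb E\,\mathrm{KL}\Big(\mathcal L\big((D_v+U_v)_{v\le m}\mid S\big)\,\Big\|\,\mathcal L\big((G_v)_{v\le m}\big)\Big)\le\frac{Cm}{s^2}.$$

*Proof.* Fix $v$. Put two potential hyperedges in the same block if they have the same size and agree outside $\mathcal I_v$. A block $b$ then consists of all ways of adding $i_b$ vertices of $\mathcal I_v$ to a fixed set. It has $L_b=\binom{r_v}{i_b}$ members, all with the same probability. Let $N_b$ be the number of members that are present, and let $\pi_b=i_b/r_v$.

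Let $\mathcal F_v$ be the $\sigma$-field generated by the counts $N_b$. It determines $Y_1,\dots,Y_{v-1}$ and $\sum_{u\in\mathcal I_v}Y_u=\sum_bi_bN_b$. Hence it determines $S,D_1,\dots,D_{v-1}$.

Given $\mathcal F_v$, the present members of the blocks form independent uniform subsets of the prescribed sizes. So $Y_v$ is conditionally a sum of independent hypergeometric variables, and by (F1) its conditional law is that of a Bernoulli sum. Its conditional mean is $\sum_b\pi_bN_b=Y_v-D_v$. Its conditional variance is
$$V_v=\sum_{b:\,L_b>1}\pi_b(1-\pi_b)\frac{N_b(L_b-N_b)}{L_b-1}.$$

We next show that $V_v$ is concentrated. For $e\in b$, put $h_e=\pi_b(1-\pi_b)\le1/4$. Since $N_b$ is binomial,
$$s_v^2=\mathbb EV_v=\sum_ep_eq_eh_e.$$
Changing $X_e$ changes $V_v$ by at most $h_e$. When the $X_e$ are revealed in turn, the Doob martingale of $V_v$ therefore has increments $(X_e-p_e)\alpha_e$, with $\alpha_e$ predictable and $|\alpha_e|\le h_e$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
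$$\operatorname{Var}V_v\le s_v^2/4,\qquad \mathbb E\exp(s_v^2-V_v)\le\exp(s_v^2/4). \tag{9}$$
In particular, $\mathbb P(V_v<s_v^2/2)\le\exp(-s_v^2/4)$.

Put $w=(V_v+\frac1{12})/s_v^2$. By Lemma 3 and a change of the target variance,
$$\mathrm{KL}\big(\mathcal L(D_v+U_v\mid\mathcal F_v)\,\big\|\,G_v\big)\le\frac C{1+V_v}+\frac12(w-1-\log w).$$
If $V_v\ge s_v^2/2$, the right side is at most $C/s^2+(w-1)^2$. Otherwise it is at most $C+\frac12\log(12s_v^2)$. By (9), its expectation is at most $C/s^2$.

Conditioning further on $U_1,\dots,U_{v-1}$ does not change this conditional law. The enlarged $\sigma$-field determines $S$ and $(D_u+U_u)_{u<v}$. The chain rule and the convexity of relative entropy now give the lemma. ∎

The noise vector $U$ has length of order $\sqrt M$. The next lemma removes it at a cost that depends only on its variance in each single direction.

**Lemma 5.** *Let $D,G,U,\varepsilon$ be random vectors in $\mathbb R^m$, with $U$ symmetric and independent of $D$. Suppose that:*

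1. *$\mathbb P(0<\operatorname{dist}(G,A)\le r)\le\gamma r$ for all closed convex $A$ and all $r>0$;*
2. *$\mathbb E\langle U,u\rangle^2\le1$ and $\mathbb E[\langle\varepsilon,u\rangle^2\mid G]\le1$ for all unit vectors $u$;*
3. *$d_{TV}(D+U,G)\le\delta$ and $d_{TV}(D,G+\varepsilon)\le\delta$.*

*Then $d_{\mathcal C}(D,G)\le3\delta+4\gamma$.*

*Proof.* By inner regularity, and since the convex hull of a compact set is compact, it suffices to treat a non-empty closed convex set $A$. For $x\notin A$, let $u(x)$ be the unit vector pointing from $x$ to its nearest point in $A$. Then
$$x+y\in A\quad\Longrightarrow\quad\langle y,u(x)\rangle\ge\operatorname{dist}(x,A).$$
We also use the identity $\min\{1,x^{-2}\}=\int_1^\infty\mathbb 1(x\le r)\,2r^{-3}dr$ for $x>0$.

By Chebyshev's inequality conditional on $G$,
$$\mathbb P(G\notin A,\ G+\varepsilon\in A)\le\int_1^\infty\gamma r\cdot2r^{-3}dr=2\gamma.$$
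Therefore
$$\mathbb P(D\in A)\le\mathbb P(G\in A)+\delta+2\gamma. \tag{10}$$

For the other direction, let $b=\mathbb P(G\in A)-\mathbb P(D\in A)$. Applying (10) to the closed $r$-neighbourhood of $A$ gives
$$\mathbb P(0<\operatorname{dist}(D,A)\le r)\le b+\gamma r+\delta+2\gamma.$$
By symmetry, $\mathbb P(\langle U,u\rangle\ge x)\le\frac12\min\{1,x^{-2}\}$ for $x>0$. Hence
$$b\le\delta+\mathbb P(D\notin A,\ D+U\in A)\le\delta+\frac12\int_1^\infty(b+\gamma r+\delta+2\gamma)\,2r^{-3}dr=\delta+\frac{b+\delta+4\gamma}2.$$
This gives $b\le3\delta+4\gamma$. ∎

**Proof of the upper bound.** For $M=1$, this follows from the classical Berry–Esseen theorem. Otherwise we may assume $s^2\ge M\ge2$.

Condition on $S=t$. We define a rounding map $\mathcal R_t$ on $\mathbb R^{M-1}$ recursively. Given $x$, for $v=1,\dots,M-1$ put $m_v=(t-\sum_{u<v}y_u)/r_v$, let $y_v$ be the integer nearest to $m_v+x_v$, and set $\mathcal R_t(x)_v=y_v-m_v$. By induction, $\mathcal R_t(D+U)=D$.

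Put $\varepsilon=\mathcal R_t(G+U)-G$. For fixed real $x$, the integer nearest to $x+U_v$ has mean $x$ and variance at most $1/4$. Given $G$, the $\varepsilon_v$ are therefore martingale differences with variances at most $1/4$. So condition 2 of Lemma 5 holds. Condition 1 holds with $\gamma=CM^{1/4}/s$, by (F3) and rescaling.

By convexity of relative entropy,
$$\mathrm{KL}(G+U\|G)\le\sum_v\frac{\mathbb EU_v^2}{2s_v^2}\le\frac M{12s^2}.$$
Applying $\mathcal R_t$ does not increase total variation distance. With Pinsker's inequality, condition 3 thus holds with
$$\delta(t)=d_{TV}\big(\mathcal L(D+U\mid S=t),G\big)+\sqrt M/s.$$
Lemma 4 and the inequalities of Pinsker and Jensen give $\mathbb E\delta(S)\le C\sqrt M/s$. Sections of convex sets are convex, so Lemma 5 yields
$$d_{\mathcal C}\big((S,D),(S,G)\big)\le C\sqrt M/s.$$

It remains to replace $S$ in $(S,G)$ by an independent normal variable with the same mean and variance. Given $G$, the section of a convex set is an interval. Since $S=\sum_ej_eX_e$ with $j_e\le M$, the Berry–Esseen theorem bounds the cost by
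$$CM/\sqrt{\operatorname{Var}S}=C\sqrt M/\sigma\le C\sqrt M/s.$$
The resulting normal law is the image of $N(\lambda\mathbf 1,\Sigma)$ under the map $\mathbf Y\mapsto(S,D)$. ∎

**Proof of the lower bound.** We have $\binom{n-2}{k-1}=\frac{n-k}{n-1}\binom{n-1}{k-1}$, so the hypotheses give $\lambda/2\le s^2\le\lambda$. Write $d$ for the convex set distance in the theorem.

The variable $Y_1$ is integer-valued with variance at most $\lambda$. By Chebyshev's inequality, it has an atom of mass at least $c\min\{1,\lambda^{-1/2}\}$. A hyperplane is convex and has normal measure zero, so $d\ge c\min\{1,\lambda^{-1/2}\}$. We may therefore assume that both $M$ and $s$ exceed a large absolute constant.

As in the lower-bound examples of [15], we detect third moments with a function whose sublevel sets are convex. Let
$$m=\min\{M-2,\lfloor s^2\rfloor\},\qquad\delta=\sqrt m/s\le1,\qquad W=(D_v/s_v)_{v\le m}.$$
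It suffices to show that $d\ge c\delta$. Lemma 4 remains true without conditioning on $S$, by convexity, and $\sum_{v\le m}\mathbb E(U_v/s_v)^2\le\delta^2$. So (F4) gives a coupling of $W$ with a standard normal vector $Z$ such that
$$\mathbb E|W-Z|^2\le C\delta^2. \tag{11}$$

We next bound the skewness of $W_v$. For real $c_1,\dots,c_n$ with sum zero, expanding the cube gives
$$\sum_{|e|=k}\Big(\sum_{u\in e}c_u\Big)^3=\Big[\tbinom{n-1}{k-1}-3\tbinom{n-2}{k-2}+2\tbinom{n-3}{k-3}\Big]\sum_uc_u^3=\tbinom{n-2}{k-1}\frac{n-2k}{n-2}\sum_uc_u^3.$$
For the coefficients of $D_v$ with $v\le m$, we have $r_v\ge3$ and $\sum_uc_u^3=(r_v-1)(r_v-2)/r_v^2\ge2/9$. Hence
$$\mathbb ED_v^3\ge\frac29\sum_k\binom{n-2}{k-1}p_k(1-p_k)(1-2p_k)\frac{n-2k}{n-2}\ge\frac{s^2}{27}. \tag{12}$$

Choose $\psi$ with $\psi'(x)=\Phi(x-1)$. This function is convex and $1$-Lipschitz, and all its derivatives of positive order are bounded. Moreover
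$$\mathbb E\psi'''(Z_1)=\mathbb E[Z_1\phi(Z_1-1)]>0.$$
Write $W_v=\sum_e\zeta_e$, where the $\zeta_e$ are independent and centred, with $|\zeta_e|\le1/s_v$ and total variance $1$. Replace them one at a time by independent centred normal variables with the same variances. Taylor's formula gives
$$\mathbb E\psi(W_v)-\mathbb E\psi(Z_1)=\frac16\sum_e\mathbb E\zeta_e^3\;\mathbb E\psi'''(H_e)+O(s^{-2}),$$
where $H_e$ is the intermediate sum with term $e$ omitted. The same replacement argument, applied to $\psi'''$ with one order less, gives $\mathbb E\psi'''(H_e)=\mathbb E\psi'''(Z_1)+O(1/s)$. Since $\sum_e|\mathbb E\zeta_e^3|\le1/s_v$ and $s$ is large, (12) yields
$$\mathbb E\psi(W_v)-\mathbb E\psi(Z_1)=\tfrac16\,\mathbb EW_v^3\;\mathbb E\psi'''(Z_1)+O(s^{-2})\ge c/s. \tag{13}$$

The function $F(x)=m^{-1/2}\sum_{v\le m}(\psi(x_v)-\mathbb E\psi(Z_1))$ is convex and $1$-Lipschitz. Put $T=F(W)$ and $T^*=F(Z)$, and note that $\|T^*\|_2\le1$. By (11) and (13),
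$$\mathbb ET-\mathbb ET^*\ge c\delta,\qquad\|T-T^*\|_2\le C\delta,\qquad\|T\|_2\le C.$$
For $\ell>0$, let $h(x)=\max\{-\ell,\min\{x,\ell\}\}$. The function $x-h(x)$ is $1$-Lipschitz and vanishes on $[-\ell,\ell]$. By the Cauchy–Schwarz and Chebyshev inequalities,
$$\big|\mathbb E[T-h(T)]-\mathbb E[T^*-h(T^*)]\big|\le\|T-T^*\|_2\;\mathbb P\big(\max\{|T|,|T^*|\}>\ell\big)^{1/2}\le C\delta/\ell.$$
The sublevel sets of $F$ have convex preimages under the linear map $\mathbf Y\mapsto W$, and this map sends $N(\lambda\mathbf 1,\Sigma)$ to the law of $Z$. Therefore
$$c\delta-\frac{C\delta}\ell\le\mathbb Eh(T)-\mathbb Eh(T^*)=\int_{-\ell}^{\ell}\big(\mathbb P(T^*\le x)-\mathbb P(T\le x)\big)\,dx\le2\ell d.$$
Taking $\ell$ to be a large absolute constant gives $d\ge c\delta$. ∎
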